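# Error Exponents of Convex Non-convex Non-separable Regularization for Denoising Quantized Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Convex Non-Convex (CNC) model of Lanza, Morigi, Selesnick and Sgallari subtracts from a convex regularizer, the seed, its generalized Moreau envelope. We ask how small its worst-case Gaussian denoising error can be made when the seed and the parameter matrix are fixed in advance, subject to their convexity condition. The images are constant on the equally sized cells of a known partition and take $K+1$ equispaced gray levels starting at zero. Let $a$ be the signal-to-noise ratio of one gray step on one cell.

For binary images, seminorm seeds and sufficiently many cells, the best error is $\exp(-\frac12(3a)^{2/3}+O(a^{1/3}))$, and a sorted $\ell_1$ norm attains this rate. For general convex seeds minimized at zero, and a gray step at least as large as the noise level, the error can be made to vanish as the number of cells grows if and only if $a/K\to\infty$. If $a/K\to0$, no such model is asymptotically better than averaging over the cells. CNC penalties outside the construction achieve an exponent of order $a^2$ for every $K$.

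## 1 Introduction

Variational denoising estimates an image $x\in\mathbb R^n$ from $b=x+\sigma z$, with $z$ standard Gaussian, by minimizing a quadratic fidelity term plus a penalty. The CNC strategy, which goes back to [4, 10], uses a non-convex penalty for which the total cost remains convex. Building on [13], Lanza, Morigi, Selesnick and Sgallari [9] gave a general construction of this kind:

$$x^*\in\arg\min_{y\in\mathbb R^n}\Big\{\tfrac12\|y-b\|_2^2+\lambda\,\mathcal R_B(y)\Big\},\qquad \mathcal R_B:=\mathcal R-\big(\mathcal R\,\square\,\tfrac12\|B\cdot\|_2^2\big).\tag{1}$$

Here $\square$ is infimal convolution and $\lambda>0$. We call $\mathcal R$ the *seed*. We call the model *admissible* if it satisfies assumption A1 and the convexity condition of [9]:

$$\mathcal R:\mathbb R^n\to\mathbb R\ \text{ is convex},\qquad \mathcal R\ge\mathcal R(0)=0,\qquad \lambda B^{\mathsf T}B\preccurlyeq I_n.\tag{2}$$

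The experiments in [9] show large gains over total variation (TV) on piecewise constant images, including a QR code. The search for better matrices $B$ is left open there. We study how much any such search can achieve, even when the seed is optimized too.

Partition the pixels into $N$ cells of $\ell$ pixels each, where $\ell=1$ is allowed. Let $\mathcal X_K$ be the set of images that are constant on each cell, with values in $\{0,h,\dots,Kh\}$. Put

$$a:=\frac{h\sqrt\ell}{\sigma},\qquad \mathcal E:=\max_{x\in\mathcal X_K}\frac{\mathbb E\|x^*-x\|_2^2}{N\sigma^2}.\tag{3}$$

Averaging $b$ over each cell gives $\mathcal E=1$. The parameters $\mathcal R,B,\lambda$ may depend on the partition and on $K,h,\sigma$, but not on $x$ or $b$. We prove two pairs of matching bounds.

- **Seminorm seeds and binary images.** Let $K=1$, $a\ge15$ and $\omega:=(3a)^{1/3}$. Every admissible model with a seminorm seed has $\mathcal E\ge Q(\omega+3)$, where $Q$ is the Gaussian tail function. A sorted $\ell_1$ seed achieves $\mathcal E\le\omega^2(7e^{-(\omega-3)^2/2}+3/N)$. For large $N$ the optimal exponent is therefore asymptotic to $\frac12(3a)^{2/3}$.

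- **General seeds and any number of levels.** Let $h\ge\sigma$ and $\beta:=a/K$. Every admissible model has $\mathcal E\ge\exp(-C\max\{\beta^{1/4},\beta^2\})$, and some admissible model has $\mathcal E\le20e^{-c\beta^2}+12/N$. Here $c,C>0$ are absolute constants.

For comparison, an elementary periodic CNC penalty has an exponent of order $a^2$, whatever $K$ is. Thus the form (1) loses a factor of order $K$ in tolerable noise level, and no choice of admissible parameters recovers it.

Section 2 reviews related models, and Section 3 collects the properties of (1) that we need. Sections 4 and 5 treat seminorm seeds and general seeds. Section 6 gives examples that show the role of the hypotheses, and Section 7 concludes.

## 2 Related Models

The seeds tested in [9] are TV, the Hessian Schatten 1-norm and the nuclear norm. All three are seminorms, as is every analysis prior $\|Lx\|_1$. The LiGME model [1] takes the envelope in the transform domain instead of the image domain. Our lower bound for binary images also covers LiGME models built from norms, under their overall convexity condition. These include the separable minimax-concave penalty on gradient magnitudes.

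For convex penalties much is known. Oymak and Hassibi [11] express the denoising error through the distance from the noise to a subdifferential, and Lemma 2(ii) below is a weakly convex version of their upper bound. Near-optimal rates for TV appear in [8]. Lower bounds over whole classes of convex penalties are proved in [6, 17] for regression with random designs. These results do not cover the non-convex penalty in (1). We know of no earlier work that determines the best error of (1) over all seeds and matrices.

CNC penalties designed for discrete values appear in [10] for binary images and in [14] for general alphabets. The latter adds one shifted Moreau-enhanced norm for each level, which is a different construction from (1).

The sorted $\ell_1$ norm used in Section 4 is from [5, 18]. Its tendency to equalize coefficients is well known, and a debiased version of a special case is studied in [16]. What is new here is the choice of weights and the optimality of the resulting exponent among all seminorms.

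## 3 Basic properties of the regularizer

We divide by $\sigma$, absorb $\lambda$ into the seed, and pass to an orthonormal basis that starts with the normalized cell indicators. Admissibility and the seminorm property are preserved. From now on,

$$b=x+z,\qquad \mathcal X_K=\{0,a,\dots,Ka\}^N\times\{0\}^{n-N},$$

and $x^*$ minimizes

$$J(y):=\tfrac12\|y-b\|^2+P(y),\qquad P:=R-S.\tag{4}$$

For an admissible model, $R$ is the rescaled seed and

$$S(y)=\inf_v\big\{R(v)+\tfrac12(y-v)^{\mathsf T}M(y-v)\big\},\qquad 0\preccurlyeq M\preccurlyeq I_n.\tag{5}$$

Norms without a subscript are Euclidean. If the minimizer is not unique, $x^*$ is any measurable selection.

**Definition 1.** *A function $S:\mathbb R^n\to\mathbb R$ is a* corrector *if $S$ and $\frac12\|\cdot\|^2-S$ are convex and $S$ is minimized at $0$.*

A corrector is differentiable, has $\nabla S(0)=0$, and satisfies

$$\|\nabla S(y')-\nabla S(y)\|^2\le\langle\nabla S(y')-\nabla S(y),\,y'-y\rangle;\tag{6}$$

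see [2, Theorem 18.15]. In particular, $\nabla S$ and $\mathrm{Id}-\nabla S$ are nonexpansive.

**Lemma 1.** *In an admissible model, $S$ is a corrector, $P(0)=0$, and*

$$P(y)\ge\tfrac12\|\nabla S(y)\|^2\qquad\text{for all }y.\tag{7}$$

*Moreover, if $M(y-v)\in\partial R(v)$, then $v$ attains the infimum in (5) and $\nabla S(y)=M(y-v)$.*

*Proof.* The function $S$ is a partial infimum of a convex function, and $0\le S\le R$. Hence it is convex and $S(0)=0=\min S$. As observed in [9], $\frac12y^{\mathsf T}My-S(y)$ is a supremum of affine functions. So $S$ is a corrector.

Let $u=\nabla S(y)$. Convexity of $S$, and the choice $v=y$ in the definition of $S(y+u)$, give

$$S(y)+\|u\|^2\le S(y+u)\le R(y)+\tfrac12\|u\|^2.$$

This is (7). Finally, $M(y-v)\in\partial R(v)$ is the optimality condition for (5). When it holds, the quadratic $R(v)+\frac12(\cdot-v)^{\mathsf T}M(\cdot-v)$ majorizes $S$ and touches it at $y$, so the two gradients agree there. □

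**Lemma 2.** *Let $R$ be finite and convex, let $S$ be a corrector, and let $x^*$ minimize (4). Put $w:=x^*-x$ and $u:=\nabla S(x)$.*

*(i) With $r:=\nabla S(x^*)-u-w$, we have*

$$p:=u+z+r\in\partial R(x^*),\qquad \|r\|\le\|w\|.\tag{8}$$

*(ii) If $\frac\gamma2\|\cdot\|^2-S$ is convex for some $\gamma<1$, then $\|w\|\le\|z-q\|/(1-\gamma)$ whenever $u+q\in\partial R(x)$.*

*Proof.* The inclusion in (8) is the optimality condition. The bound on $r$ holds because $\mathrm{Id}-\nabla S$ is nonexpansive. In (ii), $J$ is $(1-\gamma)$-strongly convex, with $q-z\in\partial J(x)$ and $0\in\partial J(x^*)$. Strong monotonicity gives the claim. □

We keep the symbols $u,w,r,p$ throughout. They inherit any prime or subscript attached to $(x,z)$. For random vectors we write

$$\langle y,y'\rangle_{\mathsf E}:=\frac1N\,\mathbb E\langle y,y'\rangle,\qquad \|y\|_{\mathsf E}^2:=\langle y,y\rangle_{\mathsf E}.$$

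If $\mathcal E\le\rho^2$, then $\|r\|_{\mathsf E}\le\|w\|_{\mathsf E}\le\rho$ for every random $x\in\mathcal X_K$ that is independent of $z$.

Let $g$ be a standard Gaussian scalar, with density $\varphi$ and tail $Q$. We use the standard bounds

$$tQ(t)\le\varphi(t)\le(t+1/t)\,Q(t),\qquad \mathbb E(|g|-t)_+^2\le e^{-t^2/2}.\tag{9}$$

They hold for $t>0$, and the last one also for $t=0$. To *clip at level $t$* means to project each entry onto $[-t,t]$. We fix $\eta>0$ with $ne^{-\eta^2/2}\le1/9$.

## 4 Seminorm seeds

In this section $K=1$, $a\ge15$ and $\omega=(3a)^{1/3}$.

### 4.1 The lower bound

The proof tracks the average subgradient on the white cells. Accurate denoising forces this average to increase as the white cells become rarer, but it cannot exceed $a+1$.

**Proposition 1.** *Let $K=1$ and $a\ge15$. If $R$ is a seminorm and $S$ is any corrector, then the minimizer of (4) satisfies $\mathcal E\ge Q(\omega+3)$, for all $N$ and $\ell$. In particular, this holds for every admissible model with a seminorm seed.*

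*Proof.* Put $T=\omega+3$ and $\rho^2=Q(T)$, and suppose that $\mathcal E\le\rho^2$. We have

$$2+\sqrt{2T^2+6}\le a.\tag{10}$$

Indeed, this holds at $a=15$, and the right side $\omega^3/3$ grows faster in $\omega$ than the left side.

For $\theta\in[\rho^2,1]$, let $x_1,\dots,x_N$ be independent, equal to $a$ with probability $\theta$ and to $0$ otherwise. Define

$$f(\theta):=\frac{\langle p,x\rangle_{\mathsf E}}{a\theta}.$$

We have $0\le\langle u,x\rangle_{\mathsf E}\le a^2\theta$, $\langle z,x\rangle_{\mathsf E}=0$ and $|\langle r,x\rangle_{\mathsf E}|\le\rho a\sqrt\theta$. Therefore

$$-1\le f(\theta)\le a+1.\tag{11}$$

*Thinning the image.* Let $\theta_*:=\rho^2/Q(3)$ and $\theta\in[\theta_*,1]$. Define $t=t(\theta)\in[3,T]$ by $\theta Q(t)=\rho^2$, and put $\delta=Q(t)$. With an independent copy $\tilde z$ of $z$, set

$$x_i'=x_i\mathbf 1\{z_i\ge-t\},\qquad z_i'=\begin{cases}\tilde z_i&\text{if }x_i=a\text{ and }\min\{z_i,\tilde z_i\}<-t,\\ z_i&\text{otherwise.}\end{cases}$$

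Given $(x_i,x_i')$, the variable $z_i'$ is standard Gaussian. This is clear unless $x_i=x_i'=a$. In that case its law is a mixture, with weights $\delta$ and $1-\delta$, of the Gaussian law conditioned to lie below and above $-t$. Hence $(x',z')$ is an instance of the same model with parameter

$$\theta'=(1-\delta)\theta=\theta-\rho^2.$$

We have $\|x'-x\|_{\mathsf E}=a\rho$. By (9),

$$\|z'-z\|_{\mathsf E}^2\le2\theta\,\mathbb E\big[(g^2+1)\mathbf 1\{g<-t\}\big]=2\theta\big(t\varphi(t)+2\delta\big)\le(2t^2+6)\rho^2.$$

It follows from (8), (10) and nonexpansiveness of $\nabla S$ that

$$\|p'-p\|_{\mathsf E}\le\big(a+\sqrt{2t^2+6}+2\big)\rho\le2a\rho.$$

*Using homogeneity.* Since $R$ is a seminorm,

$$\langle p,x'+w'\rangle\le R(x'+w')=\langle p',x'+w'\rangle.$$

Consequently,

$$\langle p',x'\rangle_{\mathsf E}\ge\langle p,x'\rangle_{\mathsf E}-2a\rho^2.\tag{12}$$

Write $x'=(1-\delta)x+y$, where $y_i=x_i(\delta-\mathbf 1\{z_i<-t\})$. Then $\mathbb E[y\mid x]=0$ and $\|y\|_{\mathsf E}\le a\rho$. Hence

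$$\langle u,y\rangle_{\mathsf E}=0,\qquad \langle z,y\rangle_{\mathsf E}=a\theta\varphi(t)\ge at\rho^2,\qquad \langle r,y\rangle_{\mathsf E}\ge-a\rho^2.\tag{13}$$

Insert these into (12) and divide by $a\theta'$. The result is

$$f(\theta-\rho^2)-f(\theta)\ge\big(t(\theta)-3\big)\frac{\rho^2}{\theta-\rho^2}.\tag{14}$$

*Summing the increments.* Apply (14) at $\theta=1,\,1-\rho^2,\,1-2\rho^2,\dots$, until a value $\bar\theta<\theta_*$ is reached. Note that $\bar\theta\ge\theta_*-\rho^2\ge\rho^2$. The function $t(\theta)$ is increasing, and $d\theta/\theta=(\varphi(t)/Q(t))\,dt$. Thus

$$f(\bar\theta)-f(1)\ge\int_{\theta_*}^1\big(t(\theta)-3\big)\frac{d\theta}\theta\ge\int_3^{\omega+3}(t-3)\,t\,dt=a+\tfrac32\omega^2.$$

This exceeds $a+2$, contradicting (11). □

The argument also gives a bound for deblurring.

**Corollary 1.** *Let $K=1$ and $b=Ax+\sigma z$, with $A\in\mathbb R^{n\times n}$ and $\|A\|_2\le1$. Let $\kappa>0$ be the mean of the $N$ singular values of $A$ restricted to cellwise constant images. Use the fidelity $\frac12\|Ay-b\|^2$ in (1), with a seminorm seed and $\lambda B^{\mathsf T}B\preccurlyeq A^{\mathsf T}A$. If $\kappa a\ge15$, then*

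$$\mathcal E\ge Q\big((3a/\kappa)^{1/3}+3/\kappa\big).$$

*Proof.* After normalization, both $S$ and $\frac12\|A\cdot\|^2-S$ are correctors. Hence (8) becomes $p=u+A^{\mathsf T}z+r$, where $r=\nabla S(x^*)-u-A^{\mathsf T}Aw$ still satisfies $\|r\|\le\|w\|$.

Rotate the data space so that the first $N$ columns of $A$ consist of a positive semidefinite $N\times N$ block above a zero block. The first block has trace $\kappa N$. The middle term of (13) then becomes $\langle A^{\mathsf T}z,y\rangle_{\mathsf E}=\kappa a\theta\varphi(t)$.

Take $T=(3a/\kappa)^{1/3}+3/\kappa$ and $\theta_*=\rho^2/Q(3/\kappa)$. Since $\kappa T\le(3\kappa a)^{1/3}+3$ and $\kappa\le1$, inequality (10) follows from its earlier form applied to $\kappa a$. The other estimates are unchanged, so (14) holds with $\kappa t-3$ in place of $t-3$. Finally,

$$\int_{3/\kappa}^T(\kappa t-3)\,t\,dt=a+\tfrac32(3a/\kappa)^{2/3}>a+2,$$

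which gives the same contradiction. □

### 4.2 A seed with the optimal exponent

We return to denoising. The weights below are chosen so that (14) is nearly an equality.

**Proposition 2.** *Let $K=1$ and $a\ge15$. There are weights $c_1\ge\dots\ge c_N>0$ such that the admissible model with*

$$R(y)=\sum_{j=1}^Nc_j|y|_{(j)}+\eta\sum_{i>N}|y_i|,\qquad M=\gamma I_n,\qquad \gamma=1-\frac1\omega,$$

*satisfies $\mathcal E\le\omega^2\big(7e^{-(\omega-3)^2/2}+3/N\big)$. Here $|y|_{(1)}\ge\dots\ge|y|_{(N)}$ are the sorted magnitudes of $y_1,\dots,y_N$.*

*Proof.* *The weights.* Put $T=\omega-3>0$ and $s_0=Ne^{-T^2/2}$. For real $s\in[0,N]$ define

$$t(s)=\sqrt{2\log\max\{1,s/s_0\}},\qquad m(s)=2T+5+\int_{t(s)}^T(\xi+5)\,\xi\,d\xi,\qquad \Lambda(s)=s\,m(s).$$

The function $m$ is constant on $[0,s_0]$, and $s\,m'(s)=-(t(s)+5)$ for $s>s_0$. Hence

$$\Lambda'(s)=m(s)-(t(s)+5)\mathbf 1\{s>s_0\}$$

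is nonincreasing, with $\Lambda'(N)=T$. The weights $c_j:=\Lambda(j)-\Lambda(j-1)$ are therefore nonincreasing and at least $T$. The mean of the first $s$ weights is $m(s)$. Also,

$$3m(s)\le T^3+\tfrac{15}2T^2+6T+15\le\big(\omega-\tfrac12\big)^3\le\omega^3-\omega^2=3\gamma a.\tag{15}$$

*The subgradients.* Let $x=a\mathbf 1_\Omega$, where $\Omega\subseteq\{1,\dots,N\}$ has $s$ elements. The sorted norm is the maximum of $\langle p,\cdot\rangle$ over all signed permutations $p$ of the weights. By Rado's theorem [12], the convex hull of the permutations of a vector is the set of vectors that it majorizes. It follows that, for every $\alpha\ge0$, the vector $m(s)\mathbf 1_\Omega+q$ lies in $\partial R(\alpha\mathbf 1_\Omega)$ provided that

- (a) $|q_i|\le T$ for $i\in\{1,\dots,N\}\setminus\Omega$, and $|q_i|\le\eta$ for $i>N$;
- (b) $\sum_{i\in\Omega}q_i=0$, and $\sum_{i\in G}q_i\le k\,(m(k)-m(s))$ for every $G\subset\Omega$ of size $k$ with $1\le k<s$.

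Take $q=0$ and $\alpha=a-m(s)/\gamma$, which is nonnegative by (15). Lemma 1 gives $u=m(s)\mathbf 1_\Omega$. Lemma 2(ii) then gives $\|w\|\le\omega\|z-q\|$ for every $q$ satisfying (a) and (b).

*Approximating the noise.* Outside $\Omega$, obtain $q$ by clipping $z$ at the levels in (a). By (9), these coordinates contribute at most $s_0+1/9$ to $\mathbb E\|z-q\|^2$.

If $s<es_0$, take $q_\Omega=0$, which contributes at most $es_0$. Now suppose $s\ge es_0$, and put $\tau=t(s/e)$ and $Y=\|z_\Omega\|^2$. On the event $Y>4s$, again take $q_\Omega=0$. On this event $(Y-s)^2\ge\frac94sY$. Since $\operatorname{Var}Y=2s$, its contribution is at most $8/9$.

On the event $Y\le4s$, let $y$ be $z_\Omega$ clipped at level $\tau$. Let $\bar y$ be the mean of its entries, and put $q_\Omega=y-\bar y\mathbf 1$. Then

$$\textstyle\sum_{i\in\Omega}q_i=0,\qquad\|q_\Omega\|\le2\sqrt s,\qquad\|q_\Omega\|_\infty\le\tau+2.$$

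To check (b), put $j=\min\{k,s-k\}$ and $\varepsilon=j/s\le\frac12$. Summing over the smaller of $G$ and $\Omega\setminus G$ gives

$$\sum_{i\in G}q_i\le\min\big\{(\tau+2)j,\ 2\sqrt{sj}\big\}\le(1-\varepsilon)(\tau+2)j+2\sqrt\varepsilon\,j\le(\tau+5)\frac{k(s-k)}s.$$

The middle step bounds a minimum by a convex combination with weights $1-\varepsilon$ and $\varepsilon$. The last step uses $2\sqrt\varepsilon\le3(1-\varepsilon)$. On the other hand,

$$m(k)-m(s)\ge(\tau+5)\min\{1,\log(s/k)\}\ge(\tau+5)(1-k/s).$$

So (b) holds. The contribution of this event is at most

$$2\,\mathbb E\|z_\Omega-y\|^2+2s\,\mathbb E\bar y^2\le2se^{-\tau^2/2}+2=2es_0+2.$$

In all cases $\mathbb E\|z-q\|^2\le7s_0+3$, and the claim follows. □

Propositions 1 and 2 give the first main result.

**Corollary 2.** *Let $K=1$, $a\ge15$ and $N\ge e^{\omega^2/2}$. The infimum of $\mathcal E$ over admissible models with seminorm seeds is*

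$$\exp\Big(-\tfrac12(3a)^{2/3}+O(a^{1/3})\Big),$$

*with an absolute implied constant.*

A scalar matrix $B$ thus suffices for the optimal exponent. By Proposition 1, replacing the envelope with any other corrector does not improve it.

## 5 General convex seeds

In this section $K\ge1$ is arbitrary and $\beta=a/K$.

### 5.1 The lower bound

Throughout this subsection the model is admissible and $h\ge\sigma$, so that $a\ge\sqrt\ell\ge1$. Put $\rho=\sqrt{\mathcal E}$. We assume $\rho\le1$, since otherwise the bound we seek is trivial. Define

$$U:=\sup\|\nabla S(x)\|_{\mathsf E}\le Ka,$$

where the supremum is over all random $x\in\mathcal X_K$ whose first $N$ entries are independent and identically distributed (i.i.d.).

Lemma 3 uses (7) to show that $U$ is much smaller than $Ka$ when $K$ is large. Lemma 4 shows that accurate denoising needs $U$ of order at least $K$.

**Lemma 3.** *Under these assumptions, $U\le14a+8\sqrt{Ka}$.*

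*Proof.* Let $x=aX$, where $X_1,\dots,X_N$ are i.i.d. with law $\mu$ on $\{0,\dots,K\}$. Join $0$ to $x$ by the images

$$x_k:=a\,(X-K+k)_+,\qquad k=0,\dots,K.$$

In this proof subscripts $k$ index images. Use the same noise $z$ for all of them. Each $x_k$ has i.i.d. entries on the first $N$ coordinates, so $\|u_k\|_{\mathsf E}\le U$. Put

$$d_k:=x_{k+1}-x_k=a\mathbf 1\{X\ge K-k\},\qquad D_k:=\langle u_{k+1}-u_k,d_k\rangle_{\mathsf E}.$$

*Bounding $\sum D_k$.* Since $u_0=0$, summation by parts gives

$$\sum_{k=0}^{K-1}D_k=\langle u_K,d_{K-1}\rangle_{\mathsf E}-\sum_{k=1}^{K-1}\big\langle u_k,\ \mathbb E[d_k-d_{k-1}\mid x_k]\big\rangle_{\mathsf E}.$$

Write $j=K-k$ and $F_j=\mu_0+\dots+\mu_j$, and read $0/0$ as $0$. For $i\le N$, the $i$-th entry of the conditional expectation is $a(\mu_j/F_j)\mathbf 1\{X_i\le j\}$. The norm of this vector is

$$a\mu_j/\sqrt{F_j}\le2a\big(\sqrt{F_j}-\sqrt{F_{j-1}}\big).$$

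These bounds telescope, so

$$\sum_kD_k\le3aU.\tag{16}$$

*Bounding the penalty.* By convexity of $R$ and $S$,

$$P(x_{k+1}^*)-P(x_k^*)\le\big\langle p_{k+1}-\nabla S(x_k^*),\ x_{k+1}^*-x_k^*\big\rangle.$$

The first factor equals $(u_{k+1}-u_k)+z+\zeta_k$, with $\|\zeta_k\|_{\mathsf E}\le2\rho$. The second equals $d_k+w_{k+1}-w_k$. By (6),

$$\langle u_{k+1}-u_k,\ w_{k+1}-w_k\rangle_{\mathsf E}\le2\rho\sqrt{D_k}\le D_k+\rho^2.\tag{17}$$

The terms involving $z$ telescope. Moreover, $J(x_0^*)\le J(0)$ gives $P(x_0^*)\le\langle z,x_0^*\rangle$. Therefore

$$\frac1N\mathbb EP(x_K^*)\le\langle z,x_K^*\rangle_{\mathsf E}+2\sum_kD_k+K\big(\rho^2+2\rho(a+2\rho)\big).$$

Here $\langle z,x_K^*\rangle_{\mathsf E}=\langle z,w_K\rangle_{\mathsf E}\le\rho\sqrt\ell\le a$. By (16), the right side is at most $6aU+8Ka$.

*Conclusion.* Inequality (7) and nonexpansiveness of $\nabla S$ now yield

$$\|u_K\|_{\mathsf E}\le\rho+\sqrt{12aU+16Ka}\le7a+\tfrac12U+4\sqrt{Ka}.$$

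Taking the supremum over $\mu$ proves the lemma. □

For the next step we use an exchangeable pair, in the manner of Stein [15]. Its marginal law is a discrete form of the prior of least Fisher information [3]:

$$\mu_k:=\frac2{K+2}\sin^2\frac{\pi(k+1)}{K+2}\quad(0\le k\le K),\qquad \mu_k:=0\ \text{ otherwise.}$$

For $j\in\mathbb Z$ put $\alpha_j:=\sum_k\min\{\mu_k,\mu_{k+j}\}$.

**Lemma 4.** *We have $\alpha_{\pm1}\ge\frac12$ and $\alpha_j\ge1-2\pi|j|/K$. If $\phi:\mathbb R\to\mathbb Z$ is odd, measurable and of at most linear growth, and $s^2:=\mathbb E\phi(g)^2$, then*

$$\mathbb E\big[g\,\phi(g)\,\alpha_{\phi(g)}\big]\le\rho(s+8)+\frac{2\pi s^2}K(4U+\rho).\tag{18}$$

*Proof.* By unimodality, $\alpha_{\pm1}=1-\max_k\mu_k\ge\frac12$. Also,

$$\sum_{k\in\mathbb Z}\big(\sqrt{\mu_{k+1}}-\sqrt{\mu_k}\big)^2=2-2\cos\frac\pi{K+2}\le\frac{\pi^2}{K^2}.$$

For $0\le k\le K$ put $\chi_j(k):=(1-\mu_{k+j}/\mu_k)_+$. Since $\chi_j(k)\le2\,|1-\sqrt{\mu_{k+j}/\mu_k}|$, the triangle inequality gives

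$$\|\chi_j\|_{L^2(\mu)}\le2\pi|j|/K.\tag{19}$$

The mean of $\chi_j$ under $\mu$ is $1-\alpha_j$, which proves the bound on $\alpha_j$.

*The coupling.* Let $x=aX$ with $X_1,\dots,X_N$ i.i.d. of law $\mu$. Independently for each $i\le N$, make one Metropolis step. That is, propose the increment $j=\phi(z_i)$ and reject it with probability $\chi_j(X_i)$. Let $\xi$ be the vector of accepted increments, and put $x'=x+a\xi$.

The proposal is symmetric, so $(x,x')$ is exchangeable. The proposal also has mean zero, so

$$\mathbb E[\xi_i\mid x]=-\sum_jj\,\Pr(\phi(g)=j)\,\chi_j(X_i).$$

By (19) and exchangeability,

$$d:=\|\mathbb E[\xi\mid x]\|_{\mathsf E}=\|\mathbb E[\xi\mid x']\|_{\mathsf E}\le2\pi s^2/K.$$

Obtain $z'$ from $z$ by redrawing its first $N$ entries independently. Then $z'$ is independent of $(x,x')$, and $\|z'-z\|_{\mathsf E}=\sqrt2$.

*Monotonicity.* Since $\partial R$ is monotone,

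$$0\le\big\langle(u'-u)+(z'-z)+(r'-r),\ a\xi+w'-w\big\rangle_{\mathsf E}.$$

Put $D=\langle u'-u,a\xi\rangle_{\mathsf E}$. Conditioning on $x'$ and on $x$ gives $D\le2aUd$. As in (17), the terms involving $u'-u$ add up to at most $2D+\rho^2$. The other terms satisfy

$$\langle z',\xi\rangle_{\mathsf E}=0,\qquad\langle r',\xi\rangle_{\mathsf E}\le\rho d,\qquad-\langle r,\xi\rangle_{\mathsf E}\le\rho s,$$

$$\langle z'-z+r'-r,\ w'-w\rangle_{\mathsf E}\le2\rho(\sqrt2+2\rho).$$

The second of these bounds holds because $r'$ is a function of $(x',z')$. Since $\rho\le1\le a$, we obtain

$$\langle z,\xi\rangle_{\mathsf E}\le\rho s+d(4U+\rho)+8\rho.$$

The left side equals the left side of (18). □

**Proposition 3.** *There is an absolute constant $C$ such that, if $h\ge\sigma$, every admissible model satisfies*

$$\mathcal E\ge\exp\big(-C\max\{\beta^{1/4},\beta^2\}\big)$$

*for all $N$, $\ell$ and $K$.*

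*Proof.* By Lemma 3, $4U+\rho\le57a+32\sqrt{Ka}$. So (18) implies

$$\mathbb E\big[g\,\phi(g)\,\alpha_{\phi(g)}\big]\le\rho(s+8)+360\,s^2\big(\beta+\sqrt\beta\big).\tag{20}$$

First take $\phi(g)=\operatorname{sign}(g)\mathbf 1\{|g|>t\}$ with $t=19+720(\beta+\sqrt\beta)$. Then $s^2=2Q(t)$, and the left side of (20) is at least $\varphi(t)\ge ts^2/2$. If $\rho\le s^2$, then (20) gives $t\le18+720(\beta+\sqrt\beta)$, which is false. Hence

$$\rho>2Q\big(19+720(\beta+\sqrt\beta)\big).\tag{21}$$

Next let $\beta\le1$ and $L=\beta^{-1/4}$. Let $\phi(g)$ be the integer nearest to $Lg$, with ties broken toward zero. Then $s\le L+\frac12$, and the left side of (20) is at least

$$L-\tfrac12-\frac{2\pi}K\,\mathbb E\big[|g|\phi(g)^2\big].$$

Since $1/K\le\beta\le\sqrt\beta=L^{-2}$, inequality (20) gives $L\le\rho L+C_1$ for an absolute constant $C_1$. That is,

$$\rho\ge1-C_1\beta^{1/4}.\tag{22}$$

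Use (22) when $\beta$ is below a small absolute constant, and (21) otherwise. □

### 5.2 A matching construction

We build the seed from its conjugate. Let $H\ge0$ be a finite convex function that vanishes near $0$. For $\Gamma>0$ put

$$R_{H,\Gamma}(y):=\max_{\|p\|_\infty\le\Gamma}\{\langle p,y\rangle-H(p)\}.\tag{23}$$

This function is finite, convex, coercive, nonnegative and zero at $0$. Its conjugate equals $H$ on the cube $\|p\|_\infty\le\Gamma$. For $p$ in this cube, $y\in\partial H(p)$ implies $p\in\partial R_{H,\Gamma}(y)$.

**Proposition 4.** *For all $a>0$ and all $K,N,\ell$, there is an admissible model with a coercive seed and $M=\frac12I_n$ such that*

$$\mathcal E\le20\,e^{-(\beta/128)^2}+12/N.$$

*Proof.* Put $\tau=\beta/32$ and define

$$f_1(t)=\max_{0\le k\le K}\{akt-2\tau ak^2\},\qquad f_2(t)=\max_{0\le k\le K}\{(a-8\tau)kt-2\tau(a-16\tau)k^2\},$$

where $k$ runs over integers. The lines with indices $k$ and $k+1$ cross at $2\tau(2k+1)$ for $f_1$, and at $2\tau(2k+1)(1-\frac1{4K-1})$ for $f_2$. Both points lie in $(4\tau k+\tau,\ 4\tau k+2\tau]$. Hence line $k$ is maximal in both functions on $[4\tau k-\tau,\ 4\tau k+\tau]$. Moreover, $f_1(4\tau k)=f_2(4\tau k)=2\tau ak^2$.

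For $p\in\mathbb R^N$ and $y\in\mathbb R^n$ set

$$H(p)=\max\Big\{\sum_if_1(p_i),\ \sum_if_2(p_i)\Big\},\qquad R(y)=R_{H,a}(y_1,\dots,y_N)+\eta\sum_{i>N}|y_i|.$$

On the last $n-N$ coordinates, $u$ vanishes and we take $q$ to be $z$ clipped at level $\eta$. This contributes at most $1/9$ to $\mathbb E\|z-q\|^2$. We now work on the first $N$ coordinates.

Let $x=aX$, and put $u^0=4\tau X$ and $v=x-2u^0=(a-8\tau)X$. The two sums in $H$ agree at $u^0$. On $u^0+[-\tau,\tau]^N$ they are affine, with gradients $x$ and $v$. This cube lies inside $[-a,a]^N$. Hence $u^0\in\partial R(v)$, and Lemma 1 gives $u=u^0$. The two sums also agree at $u+q$ when $\|q\|_\infty\le\tau$ and $\langle q,u\rangle=0$. For all such $q$ we therefore have $u+q\in\partial R(x)$.

Let $y$ be $z$ clipped at level $\tau/2$. Put $\nu=u/\|u\|$, with $\nu=0$ if $u=0$, and put $\zeta=\langle y,\nu\rangle$. Take $q=y-\zeta\nu$ if $|\zeta|\le\tau/2$, and $q=0$ otherwise. This $q$ meets both requirements.

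The $y_i$ are independent and symmetric with $|y_i|\le|z_i|$. So $\mathbb E\zeta^2\le1$ and $\mathbb Ee^{t\zeta}\le e^{t^2/2}$, which gives $\Pr(|\zeta|>\tau/2)\le2e^{-\tau^2/8}$. By (9) and the Cauchy–Schwarz inequality,

$$\mathbb E\|z-q\|^2\le2Ne^{-\tau^2/8}+2+\sqrt6\,Ne^{-\tau^2/16}\le5Ne^{-\tau^2/16}+2.$$

Add the remaining coordinates and apply Lemma 2(ii) with $\gamma=\frac12$. □

The seeds in Propositions 2 and 4 are coercive, so they also satisfy assumption A2 of [9]. Propositions 3 and 4 give the second main result.

**Corollary 3.** *Let $\mathcal E^*$ be the infimum of $\mathcal E$ over all admissible models. Along any sequence of problems with $h\ge\sigma$ and $N\to\infty$:*

- *$\mathcal E^*\to0$ if and only if $a/K\to\infty$;*
- *if $a/K\to\infty$ and $N\ge e^{(a/K)^2}$, then $\log(1/\mathcal E^*)$ is of exact order $(a/K)^2$;*
- *if $a/K\to0$, then $\liminf\mathcal E^*\ge1$.*

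## 6 Examples

**Example 1 (a CNC penalty outside the construction).** In the spirit of [10, 14], let

$$\psi(t)=\tfrac14(t-ka)\big((k+1)a-t\big)\qquad\text{for }t\in[ka,(k+1)a],\ k\in\mathbb Z,$$

and put $P(y)=\sum_{i\le N}\psi(y_i)+\eta\sum_{i>N}|y_i|$. With $S=\frac14\|\cdot\|^2$, the function $R=P+S$ is convex, so the total cost is strongly convex. The one-sided slopes of $\psi$ at each level are $\pm a/4$. Lemma 2(ii) and (9) give

$$\mathcal E\le5e^{-a^2/32}$$

for every $K$, once $\eta$ is large enough. The limits in Sections 4 and 5 therefore do not come from convexity of the total cost.

**Example 2 (non-convexity and non-separability are both needed).** Let $K=\ell=1$ and $a\ge1$. If $B=0$, then $U=0$, and (18) with $\phi=\operatorname{sign}$ gives $\sqrt{\mathcal E}\ge1/40$.

Suppose instead that the seed is separable and $M$ is diagonal, so that the problem splits into scalar ones. For $y>0$, either $S'(y)=0$ or $S'(y)\in\partial R(v)$ for some $v<y$. In both cases $S'(y)\le p$ for all $p\in\partial R(y)$. The optimality condition then gives $x_i^*\le\max\{b_i,0\}$. On the all-white image this yields

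$$\mathcal E\ge\tfrac12\,\mathbb E\min\{g^2,1\}>\tfrac14.$$

In contrast, the non-separable seed of Proposition 4 has an error that tends to zero as $a,N\to\infty$.

**Example 3 (a known histogram).** The lower bounds depend on one model having to serve images with different histograms. Let $\ell=1$, fix $a$ and $K$, and let the $x_i/a$ be i.i.d. with a fixed, known law $\mu$ on $\{0,\dots,K\}$ that is not a point mass. The posterior mean minimizes a penalized least-squares cost [7]. We show that an admissible model returns it exactly, with probability tending to one as $n\to\infty$.

Let $\Psi(t)=\log\sum_k\mu_ke^{kat-k^2a^2/2}$. This function is strictly convex and Lipschitz, with $\Psi(0)\le0$. The posterior mean $\hat x$ has entries $\hat x_i=\Psi'(b_i)$. By Jensen's inequality,

$$\mathbb E\Psi(\hat x_1)\le\mathbb E\Psi(x_1)<\mathbb E\Psi(b_1).$$

The last quantity is positive, since it is the relative entropy of the law of $b_1$ with respect to the standard Gaussian. Choose $c>0$ strictly between the first and last quantities. Use (23) with $H(p)=(\sum_i\Psi(p_i)-cn)_+$ and $\Gamma=n$, and take $M=I_n$.

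By the law of large numbers and Gaussian tail bounds, with probability tending to one we have

$$\sum_i\Psi(\hat x_i)<cn<\sum_i\Psi(b_i),\qquad\|b\|_\infty<n,\qquad\|\hat x\|_\infty<n.$$

On this event the conjugate of $R$ is differentiable at $b$ with gradient $\hat x$. So $\hat x$ is the unique minimizer of $R-\langle b,\cdot\rangle$. Also $H(\hat x)=0$, so $\hat x\in\partial R(0)$, and Lemma 1 gives $S(\hat x)=\frac12\|\hat x\|^2$. Since $S\le\frac12\|\cdot\|^2$,

$$J(y)\ge R(y)-\langle b,y\rangle+\tfrac12\|b\|^2,$$

with equality at $y=\hat x$. Hence $x^*=\hat x$.

## 7 Conclusion

We have bounded the worst-case denoising error of the construction in [9] on quantized images, over all seeds and matrices satisfying (2). With enough cells, seminorm seeds have the optimal exponent $\frac12(3a)^{2/3}$ on binary images, to leading order. For $h\ge\sigma$, general seeds have an optimal exponent of order $(a/K)^2$ when $a/K$ is large, and they give no asymptotic gain over cell averaging when $a/K\to0$.

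The results concern parameters fixed in advance, and they do not cover tuning to the individual image. The constants in Section 5 are large, so those bounds describe scaling and do not predict errors at practical sizes. The sharp constant for general seeds, the exponent for seminorm seeds when $K\ge2$, and an upper bound matching Corollary 1 remain open.
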